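# Folding Initial Trees at the Root: A Short Proof of the Existence Theorem for Recursive Program Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short proof of the theorem of Kitzelmann, Schmid, Mühlpfordt, and Wysotzki that characterizes the finite sets of initial trees which a recursive program scheme can explain recursively. The proof consists of two inductions on height and needs no segmentation, maximal program bodies, or inference of substitutions. It gives the published statement for every finite nonempty set that does not contain the one-node tree Ω. For sets containing Ω that statement can fail, and we prove it with a small correction. The proof uses the equation D(x) = D(x), which the original definitions admit; we show that the theorem is false if such equations are forbidden. For a stricter notion of recurrence, imposed on every call of the main program, we prove the characterization without them.

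**Index Terms—** Folding, Inductive Program Synthesis, Recursive Program Schemes.

## I. INTRODUCTION

Since the work of Summers [1], one way to synthesize a recursive program has been to find a repetition in a finite program term and to fold the term accordingly. Wysotzki [2] and Schmid and Wysotzki [3] placed this idea in the setting of recursive program schemes (RPSs). Kitzelmann, Schmid, Mühlpfordt, and Wysotzki [4] extended it to systems of equations and incomplete unfoldings; see also [5], [6]. Their development ends with an existence theorem [4, Theorem 4]: a set of initial trees has a recursive explanation exactly if a single call explains it recursively, or the problem splits at a common root symbol.

In [4], this theorem comes after results on segmentations, subprogram bodies, and substitution terms, and its proof is deferred to a separate work. We have not been able to consult that proof, so our point of comparison is the development in [4]. We use none of its results.

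Our argument rests on one observation. A finite set has a recursive explanation as soon as its trees agree along the paths that lead to Ω. Necessity follows by removing root symbols, and sufficiency by putting them back. Only one argument of the root has to exhibit recurrence. Every other argument can be produced by a variable or by an equation that is unfolded at most once.

Splitting at the root is taken from the statement and the procedure in [4, Sect. VI]. The covers used below are a crude form of the generalizations of Plotkin [7] and Reynolds [8]. The symbol Ω and the everywhere undefined equation D(x) = D(x) are standard in algebraic semantics [9].

The whole proof is in Sect. V. Sect. VI shows that its assumptions cannot be dropped and treats the stricter notion of recurrence.

## II. BASIC TERMINOLOGY

### A. Terms and Trees

**Trees.** Let Σ be a signature and Ω ∉ Σ a constant. A *tree* is a ground term over Σ ∪ {Ω}. It is *initial* if it contains Ω, and *Ω-free* otherwise. The same words apply to a set all of whose members have the property. The subtree of t at position u is $t|_u$.

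An *instantiation* maps variables to ground terms over Σ. We assume that Σ contains a constant. Otherwise no scheme explains anything, and both sides of the theorem are false.

**Order.** As in [4], the relation ≤ on trees is generated by two rules:

- Ω ≤ t for every initial tree t;
- $f(s_1,\dots,s_n) \le f(t_1,\dots,t_n)$ if $f \in \Sigma$, $n \ge 0$, and $s_k \le t_k$ for all k.

The relation is reflexive. If s ≤ t, then s is initial iff t is.

### B. Recursive Program Schemes

**Schemes.** An RPS is a pair $(\mathcal G, t_0)$ of a finite system $\mathcal G$ of equations $G(x_1,\dots,x_m) = t_G$, with m ≥ 1, and a *main program* $t_0$. The bodies $t_G$ and the main program are built from Σ, variables, and *calls* $G(r_1,\dots,r_m)$. We keep the restrictions of [4, Sect. III-B]:

- calls are not nested, and there is no mutual recursion;
- the variables of $t_G$ are exactly $x_1,\dots,x_m$;
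- $t_G$ contains a call of G.

A *set of tc (transitively called) equations* is an RPS whose main program is a head $G(x_1,\dots,x_m)$ and whose equations are those reachable from G.

**Derivations.** A step either *unfolds* a call, replacing it by the corresponding instance of its body, or *cuts* it, replacing it by Ω. The language $\mathcal L(S,\beta)$ of $S = (\mathcal G,t_0)$ consists of the trees derivable from $\beta(t_0)$.

An equation is *idle* if its body is a call. This must be a call of the same function, so an idle equation derives only Ω. The body of any other equation has its root in Σ.

## III. EXPLANATION OF INITIAL TREES

An RPS S *explains* a tree t under β if t ≤ t′ for some $t' \in \mathcal L(S,\beta)$. It does so *recurrently* if, in addition, t″ ≤ t for some $t'' \in \mathcal L(S,\beta)$ derivable with at least two unfoldings. We call t″ a *witness*.

S *explains* a set T if it explains each member under some instantiation. It *recursively explains* T if, moreover, it explains some member recurrently.

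Two facts follow directly from the definitions. The first holds because every body contains a call, and the second because steps in different arguments are independent.

**(F1)** A tree explained by S is initial iff the main program of S contains a call. If it does, S also explains Ω.

**(F2)** Let f ∈ Σ and t ≠ Ω. Then $(\mathcal G, f(s_1,\dots,s_n))$ explains t under β iff t has root f and $(\mathcal G,s_k)$ explains $t|_k$ under β for every k.

From now on, T is a nonempty set of initial trees. Unless stated otherwise it is finite, like the index set E of [4, Lemma 2]. Put $T^\circ = T \setminus \{\Omega\}$.

**Definition 1 (Splitting, Coherence)** T *splits* if $T^\circ$ is nonempty, its members have a common root f ∈ Σ of arity n > 0, and each *component*

$$T^k = \{\, t|_k : t \in T^\circ \,\}, \qquad k = 1,\dots,n,$$

is either Ω-free or initial. T is *coherent* if T = {Ω}, or if T splits and all its initial components are coherent.

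This is a recursion on the maximal height of a tree in T. If T splits, at least one component is initial.

## IV. A SMALL EXAMPLE

Let f be binary and let a, b be unary. We omit brackets after unary symbols of Σ. Consider

$$T = \{\, f(abb\,\Omega,\ \Omega),\ \ f(\Omega,\ abb\,\Omega) \,\}.$$

Both components equal {Ω, abbΩ}. They are recursively explained by the main program aB(x), with B(x) = bB(x).

The obvious combination f(aB(x), aB(y)) explains T, but not recursively: no derived tree has Ω as an argument of f, so there is no witness. The remedy is to keep one explanation and hide the other behind a single call:

$$t_0 = f(aB(x),\ H(y)), \qquad H(y) = abb\,H(y).$$

Unfolding H once accounts for the second tree. Cutting H at once, and unfolding B twice, gives a witness for the first. Lemma 2 does the same in general.

## V. EXISTENCE OF AN RPS

### A. Removing the Root

**Lemma 1 (Decomposition)** *If an RPS explains T, then T is coherent.*

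*Proof:* We use induction on height and may assume T ≠ {Ω}. By (F1), the main program contains a call. If it is itself a call, its equation is not idle, because a tree other than Ω is explained. In that case unfold it once; this removes only Ω from the language.

Thus $T^\circ$ is explained by some $(\mathcal G, f(s_1,\dots,s_n))$ with f ∈ Σ and n > 0. By (F2), all trees in $T^\circ$ have root f, and $(\mathcal G,s_k)$ explains $T^k$. By (F1), $T^k$ is Ω-free or initial. In the latter case it is coherent by induction. ∎

### B. Restoring the Root

A *cover* of a set of trees is a term p over Σ ∪ {Ω} and variables such that each member t satisfies t ≤ β(p) for some instantiation β.

**Lemma 2 (Composition)** *If T is coherent, then T has a cover and is recursively explained by an RPS.*

*Proof:* We use induction on height. For T = {Ω}, take the cover Ω and the main program D(x), with D(x) = D(x). Unfolding twice and then cutting gives the witness Ω.

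Now let T split with root f. Terms chosen for different k will have no variables in common, so their instantiations can be combined. Let $p_k$ be a variable if $T^k$ is Ω-free, and a cover of $T^k$ otherwise. Then $f(p_1,\dots,p_n)$ covers $T^\circ$. It contains Ω, so it covers T.

Fix an initial component $T^j$ and, by induction, a recursive explanation $(\mathcal G,s_j)$ of it. For k ≠ j, put $s_k = p_k$ if $T^k$ is Ω-free. Otherwise put $s_k = H_k(\bar x_k)$ and add to $\mathcal G$ the equation

$$H_k(\bar x_k) = p_k[\Omega \leftarrow H_k(\bar x_k)].$$

Here $H_k$ is new, $\bar x_k$ is a nonempty list of variables including those of $p_k$, and every occurrence of Ω is replaced. Since $p_k$ contains Ω, this equation meets the restrictions of Sect. II-B. Unfolding $\beta(s_k)$ once and cutting all calls gives $\beta(p_k)$. Hence each $s_k$ explains $T^k$, and by (F1) and (F2) the main program $f(s_1,\dots,s_n)$ explains T.

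For recurrence, choose $t \in T^\circ$ such that $s_j$ explains $t|_j$ recurrently. Extend the instantiation used there so that every $s_k$ explains $t|_k$. Derive the witness for $t|_j$ in argument j, and cut every call $H_k$ immediately. Each argument k ≠ j is then $t|_k$ if that subtree is Ω-free, and Ω if it is initial. The result is therefore ≤ t, and it was derived with at least two unfoldings. ∎

### C. The Characterization

**Theorem 1 (Existence of an RPS)** *A finite nonempty set T of initial trees is recursively explained by an RPS iff*

1. *T is recursively explained by a set of tc equations, or*
2. *$T^\circ$ is nonempty, its members have a common root f ∈ Σ of arity n > 0, and for each k = 1, …, n,*
   - *(a) $T^k$ is Ω-free, or*
   - *(b) $T^k$ is initial and is recursively explained by an RPS.*

*Proof:* By Lemmas 1 and 2, a finite nonempty set of initial trees has a recursive explanation iff it is coherent. Applying this to the components, condition 2 says exactly that T is coherent and T ≠ {Ω}. The remaining coherent set, {Ω}, satisfies condition 1 through D(x) = D(x). Finally, condition 1 itself provides a recursive explanation. ∎

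If Ω ∉ T, then $T^\circ = T$, and this is [4, Theorem 4] as published. The components $T^k$ may still contain Ω as a member. If Ω ∈ T, the published condition 2 ranges over T instead of $T^\circ$, and Example 1 below shows that this has to be corrected.

## VI. SCOPE OF THE THEOREM

### A. Three Counterexamples

We use the symbols of Sect. IV and the equations A(x) = aA(x) and B(x) = bB(x).

**Example 1 (The tree Ω must be set aside).** The main program aB(x) recursively explains T = {Ω, abbΩ}. The published condition 2 fails, since the root of Ω is not in Σ.

Suppose condition 1 holds, with main program a call of F. As abbΩ is explained, the body of F has root a. So the witness is one of aΩ, abΩ, abbΩ. The body is then a chain of unary symbols ending in its only call, which must be a call of F. Two unfoldings produce two occurrences of a, a contradiction.

**Example 2 (Idle equations cannot be forbidden).** Allow only non-idle equations, so that every unfolding creates a symbol of Σ. The main program f(aB(x), A(x)) recursively explains

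$$T = \{\, f(abb\,\Omega,\ \Omega),\ \ f(\Omega,\ a\Omega) \,\}.$$

Condition 2 fails, because a witness for $T^2 = \{\Omega, a\Omega\}$ would need two symbols of Σ.

Suppose condition 1 holds, with main program a call of F and a witness below t ∈ T. The body of F is $f(s_1,s_2)$, and some $s_k$ contains a call of F. That call is cut in the derivation of the witness, since t contains only one f. As $t|_k$ is a chain, $s_k$ has no other call.

The second unfolding thus occurs in the other argument, so the other argument of t is not Ω. Hence $t|_k = \Omega$, and $s_k$ is the call of F itself. But then $s_k$ derives only Ω and trees with root f. It cannot explain argument k of the other member of T, which has root a.

**Example 3 (Finiteness is needed).** Let T consist of all $f(ab^m\Omega,\Omega)$ and $f(\Omega,ab^m\Omega)$ with m ≥ 0. Condition 2 holds, using aB(x) for both components.

Suppose an RPS recursively explains T. Its main program, unfolded once if it is a call, has the form $f(s_1,s_2)$, and the witness is derived from this term. By symmetry, let the second argument of the witness be Ω. Then $s_2$ is a call of some H, and it explains every $ab^m\Omega$.

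The body of H therefore has root a and contains a call of H at some depth d ≥ 1. Every tree other than Ω derived from $s_2$ has a node labelled a or Ω at depth d. But a tree above $ab^d\Omega$ in the order ≤ has exactly one node at depth d, labelled b. This is a contradiction.

### B. Recurrence at Every Call

The proof of Theorem 1 shows that the recurrence requirement of [4] is weak: a finite set that can be explained at all can be explained recursively. One may prefer to forbid idle equations and to demand evidence for every call of the main program.

**Definition 2 (Callwise Explanation)** $S = (\mathcal G,t_0)$ explains T *callwise* if it explains T and the following holds for each call c of $t_0$, say at position u. There are t ∈ T and β such that S explains t under β, u is a position of t, and $(\mathcal G,c)$ explains $t|_u$ recurrently under β.

For sets of tc equations, callwise and recursive explanation coincide.

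**Theorem 2 (Callwise Existence)** *Let T be a nonempty, possibly infinite, set of initial trees. The equivalence of Theorem 1 holds with callwise explanation in place of recursive explanation. It also holds in this form if idle equations are forbidden throughout.*

*Proof:* Let $(\mathcal G,t_0)$ explain T callwise. By (F1), $t_0$ contains a call. If $t_0 = G(r_1,\dots,r_m)$, replace it by the head of G, replace each instantiation β by $x_i \mapsto \beta(r_i)$, and drop unreachable equations. This gives condition 1.

Otherwise $t_0 = f(s_1,\dots,s_n)$. Its calls lie below the root, so the trees supplied by Definition 2 belong to $T^\circ$, which is thus nonempty. By (F1) and (F2), all trees in $T^\circ$ have root f, and $T^k$ is Ω-free if $s_k$ has no call. If $s_k$ has a call, $T^k$ is initial and $(\mathcal G,s_k)$ explains it callwise. This gives condition 2.

Conversely, condition 1 provides a callwise explanation. Under condition 2, let $s_k$ be a variable in case (a), and the main program of the given explanation in case (b). Rename variables and function names apart, unite the equations, and take the main program $f(s_1,\dots,s_n)$. It explains T by (F1) and (F2).

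For a call in $s_k$, Definition 2 supplies a tree $r \in T^k$ and an instantiation. Choose $t \in T^\circ$ with $t|_k = r$, and extend the instantiation so that the other arguments of t are explained. This pair serves for the same call in the new main program.

Neither direction introduces an equation beyond renamed copies of given ones, so the last claim follows. ∎

## VII. CONCLUSION

For finite sets of initial trees, the existence theorem of [4] follows from one induction that removes root symbols and one that restores them, once the tree Ω is set aside in the second condition. The proof also replaces the existence of a scheme by coherence, which can be tested by traversing the trees simultaneously. The schemes it constructs need not generalize the examples in a useful way, and they need not be substitution unique, which the existence theorem does not require. Finding schemes with those properties remains the task of the synthesis method of [4].
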